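# Sharp Risk Bounds for Convex Normalisation-Free Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Score matching, minimum probability flow and pseudo-likelihood replace the likelihood by a proper loss that is convex in the energy. We determine the worst-case statistical cost of every such replacement. For any convex proper loss on a bounded domain or a finite set, we bound the excess risk from above and below using only the first derivative of the loss at the fitted model. The bounds hold at every distance from the data, do not involve the dimension, and are both attained. They yield finite-sample guarantees of the form known for maximum likelihood. They also show that the worst-case increase in sample size equals, up to universal constants, the relaxation time of a Markov process determined by the loss. For isotropic log-concave data on a convex subset of $\mathbb R^d$, the smallest increase among losses with jumps of length $r$ has order $1+d/r^2$, up to the Poincaré constant.

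## 1 Introduction

Energy-based models and Markov random fields specify a density only up to a constant, and that constant is usually the obstacle to maximum likelihood. The standard remedy is to change the loss. Score matching [2], minimum probability flow (MPF) [3], pseudo-likelihood [4], conditional noise-contrastive estimation [5] and energy discrepancy [6] share two properties. They are *proper*, so the population risk is smallest at the data distribution. They are also *convex in the energy*, so fitting an exponential family is a convex problem.

Shetty, Mahajan and Seelamantula [1] connected two of these losses. On a convex domain, MPF converges to generalised score matching (GSM) as its neighbourhoods shrink, and their shape determines the weight. They ask which weight is statistically best, whether one recovers maximum likelihood, and what can be guaranteed at a finite sample size.

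Behind these questions lies a broader one. How many samples does it cost to give up the normalising constant, and could a new loss be cheaper? Existing answers are asymptotic, or start from a closed formula for the excess risk of one loss. A general convex proper loss has no such formula. We show that convexity supplies a sharp substitute.

### 1.1 Contributions

1. **A sharp comparison.** The excess risk of every convex proper loss is a weighted Fisher divergence plus a term lying between two explicit integrals (Theorem 4.1). Both bounds are attained (Proposition 4.2). Consequently, the excess risk controls the Hellinger distance exactly when an associated Markov process has a spectral gap (Corollary 4.1).

2. **The cost of every convex loss.** We prove an exponential inequality for the loss, and a metric-entropy bound for its empirical minimiser (Theorem 5.1 and Corollary 5.1). The worst-case cost in samples lies between $\tau/2$ and $14\tau$, where $\tau$ is the relaxation time of the process (Theorem 5.2).

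3. **The cost of locality.** On convex domains, we optimise this cost over all convex proper losses with a given jump length (Corollary 6.1). On the hypercube, any loss with a small cost can be turned into a sampler (Corollary 6.2).

We also show that the small-neighbourhood limit studied in [1] has a counterpart for every convex proper loss (Corollary 4.2). All proofs are in the appendix.

## 2 Notation

The sample space $\Omega$ is a non-empty bounded open subset of $\mathbb R^d$, and $\mu$ is a probability measure with a continuous positive density on $\Omega$. We write $\mathcal H$ for the restrictions to $\overline\Omega$ of $C^\infty$ functions on $\mathbb R^d$. We also allow $\Omega$ to be a finite set with at least two points. In that case $\mu$ is positive, $\mathcal H$ contains all functions, and terms involving gradients are omitted. The coordinatewise arctangent makes any open set bounded, so $\mathbb R^d$ and $\mathbb R^d_+$ are covered for energies that are smooth in the new coordinates.

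For a negative energy $u\in\mathcal H$, let $P_u\propto e^u\mu$, and let $\mathcal P=\{P_u:u\in\mathcal H\}$. We put $\operatorname{osc}h=\max h-\min h$, $\delta h(x,y)=h(y)-h(x)$ and $\|\xi\|_D^2=\xi^\top D\xi$. The Hessian of $h$ is $H_h$. Distances are measured by
$$\rho(P,Q)^2=1-\Big(\int\sqrt{dP\,dQ}\Big)^2=\operatorname{Var}_Q\sqrt{dP/dQ}.$$
Thus $\rho$ is the sine of the angle between the square-root densities. It is a metric, it is within a factor $\sqrt2$ of the Hellinger distance, and $\mathrm{TV}^2\le\rho^2\le\mathrm{KL}$.

## 3 Background and Related Work

A loss assigns to each $u\in\mathcal H$ a function $S(u)=S(\cdot\,;u)\in L^1(\mu)$. Its *excess risk* is
$$\Delta(P_u,P_v)=\mathbb E_{P_u}[S(v)-S(u)].$$
Let $q$ be the Lebesgue density of the model $Q$, and let $f=dP/dQ$.

The GSM loss with weight $D$ is $\frac12\|\nabla\log q\|_D^2+\nabla\cdot(D\nabla\log q)$. Under the boundary conditions of [1], its excess risk is the weighted Fisher divergence
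$$\mathcal F_D(P,Q)=\tfrac12\,\mathbb E_P\|\nabla\log f\|_D^2 .$$
The MPF loss with symmetric connectivity $g$ is $\int g(y,x)\sqrt{q(y)/q(x)}\,dy$. Its excess risk is
$$\tfrac12\iint(\delta\sqrt f)^2\,g(y,x)\sqrt{q(x)q(y)}\,dx\,dy.$$
A *conditional likelihood* passes $x$ through a fixed channel with output $y$ and charges $-\mathbb E_y\log q(x\mid y)$. By the chain rule, its excess risk is at most $\mathrm{KL}(P\|Q)$. Erasing a random coordinate gives pseudo-likelihood, adding Gaussian noise gives energy discrepancy, and erasing everything gives the likelihood.

Koehler, Heckett and Risteski [7] related the first of these formulas, with $D=\mathbb I$, to the log-Sobolev and Poincaré constants of Langevin diffusion. They obtained a Rademacher bound in finite samples, and upper and lower bounds on asymptotic efficiency. They also related pseudo-likelihood to approximate tensorisation of entropy. Qin and Risteski [8] extended the asymptotic upper bound to preconditioned diffusions. Nagai and Yano [9] showed that the derivatives of a broad class of proper losses are symmetric Stein operators, and characterised asymptotic efficiency through the associated bilinear forms. Finite-sample bounds for score matching in polynomial exponential families appear in [10].

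In these works, either the loss has a prescribed form or the bilinear form describes only infinitesimal perturbations. We show that, under convexity alone, the bilinear form at one model controls the excess risk against every data distribution.

**Further related work.** Convexity of proper composite losses on finite sets is characterised by differential inequalities in [11, 12]. For two outcomes, Theorem 4.1 follows by integrating the criterion of [11]. Our preliminary Proposition 4.1 uses Courrège's argument for the positive maximum principle [13]. Truncation along level sets is a standard device for functional inequalities [14], and Proposition 5.1(a) resembles Bach's generalised self-concordance [15]. The passage from an exponential inequality to a risk bound follows likelihood theory [16, 17] and the central condition of [18].

## 4 Comparison with Probability Flow

We call $S$ a *convex proper loss* if the following hold for all $u,v\in\mathcal H$.

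- **(A1)** $S(u+c)=S(u)$ for every constant $c$.
- **(A2)** $\Delta(P_u,P_v)\ge0$.
- **(A3)** $S(tu+(1-t)v)\le tS(u)+(1-t)S(v)$ almost everywhere, for each $t\in[0,1]$.

These are our standing assumptions. We assume no differentiability, locality or pairwise structure. We first describe the derivative of such a loss.

**Proposition 4.1.** *Let $Q=P_v$. The limit*
$$L_Qh=\lim_{t\to0}\frac{S(v+th)-S(v)}{t}$$
*exists in $L^1$ and is linear in $h$. There are an integrable positive-semidefinite matrix field $D_Q$ and a symmetric measure $J_Q(dx,dy)=Q(dx)k_Q(x,dy)$ on $\{x\ne y\}$, with $\iint\|x-y\|^2dJ_Q<\infty$, such that*
$$\mathcal E_Q(g,h):=-\int g\,L_Qh\,dQ=\int\nabla g^\top D_Q\nabla h\,dQ+\frac12\iint\delta g\,\delta h\,dJ_Q. \tag{1}$$

Thus $\mathcal E_Q$ is the Dirichlet form of a reversible generator with diffusion matrix $D_Q$ and jump kernel $k_Q$. We write $\mathcal E_Q(h)=\mathcal E_Q(h,h)$. For $a\ge b>0$, define
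$$\kappa_-(a,b)=a-b-b\log\frac ab,\qquad \kappa_+(a,b)=a\log\frac ab-a+b,$$
and extend both functions symmetrically.

**Theorem 4.1 (Comparison).** *The weight $D=D_Q$ does not depend on $Q$. For all $P,Q\in\mathcal P$, with $f=dP/dQ$,*
$$\frac12\iint\kappa_-\big(f(x),f(y)\big)\,dJ_Q\;\le\;\Delta(P,Q)-\mathcal F_D(P,Q)\;\le\;\frac12\iint\kappa_+\big(f(x),f(y)\big)\,dJ_Q. \tag{2}$$

Neither bound can be improved.

**Proposition 4.2.** *Let $Q=P_v$, and let $J(dx,dy)=Q(dx)k(x,dy)$ be any finite symmetric measure on $\{x\ne y\}$. Set*
$$S_\gamma(x;v+h)=\int\gamma\big(h(y)-h(x)\big)\,k(x,dy),\qquad\gamma(0)=0.$$
*For each of the choices $\gamma'(s)=\min(1,e^s)$, $\gamma'(s)=e^{s/2}$ and $\gamma'(s)=\max(1,e^s)$, this is a convex proper loss with $D=0$ and $J_Q=J$. The first attains the lower bound in (2) for every $P$, and the third attains the upper bound for every $P$. The second is MPF, for which $\Delta(P,Q)=2\mathcal E_Q(\sqrt f)$.*

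These choices of $\gamma'$ are familiar as balancing functions in Markov chain Monte Carlo [19]. Among convex losses with a given derivative at $Q$, the Metropolis choice has the smallest excess risk.

Define, over non-constant $h\in\mathcal H$,
$$\lambda(Q)=\inf_h\frac{\mathcal E_Q(h)}{\operatorname{Var}_Qh},\qquad\Lambda(Q)=\sup_h\frac{\mathcal E_Q(h)}{\operatorname{Var}_Qh}.$$

**Corollary 4.1.** *Let $\omega$ be the $J_Q$-essential supremum of $|\delta\log f|$, with $\omega=0$ if $J_Q=0$. Then*
$$\max(1,2-\omega)\,\mathcal E_Q(\sqrt f)\le\Delta(P,Q)\le\min\Big\{(2+\omega)\,\mathcal E_Q(\sqrt f),\ \mathcal E_Q(f,\log f)\Big\}. \tag{3}$$
*Consequently,*
$$\lambda(Q)\le\inf_{P\ne Q}\frac{\Delta(P,Q)}{\rho(P,Q)^2}\le2\lambda(Q). \tag{4}$$
*Moreover, $\inf_P\Delta(P,Q)/\mathrm{KL}(P\|Q)$ lies between the log-Sobolev constant $\inf_P\mathcal E_Q(\sqrt f)/\mathrm{KL}(P\|Q)$ and the modified log-Sobolev constant $\inf_P\mathcal E_Q(f,\log f)/\mathrm{KL}(P\|Q)$.*

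When jumps are short, $\omega$ is small and the bounds in (3) meet.

**Corollary 4.2.** *Let $S_n$ be convex proper losses on an open set $\Omega$, with weights $D_n$ and jump measures $J_n$ at $\mu$. Suppose that $J_n$ is carried by $\{\|x-y\|\le r_n\}$, where $r_n\to0$, and that*
$$A_n(dx)=D_n(x)\mu(dx)+\frac12\int_y(y-x)(y-x)^\top J_n(dx,dy)$$
*converges weakly on $\overline\Omega$ to $D(x)\mu(dx)$. Then $\Delta_n(P,Q)\to\mathcal F_D(P,Q)$ for all $P,Q\in\mathcal P$.*

**Remark 4.1.** Theorem 4.1 does not follow from the Markov structure (1). On two points with probabilities $(q,1-q)$, the Brier loss is proper and has the Dirichlet form $2q^2(1-q)^2(\delta h)^2$. For uniform $P$ and $q\to0$, its excess risk tends to $1/4$, while $\mathcal E_Q(f,\log f)\to0$. This loss violates only (A3).

## 5 Finite-Sample Analysis

For $P=P_u$ and $Q=P_v$, put $B(P,Q)=\operatorname{osc}(u-v)$. The spectral quantities of a convex loss vary slowly in this metric.

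**Proposition 5.1.** *Let $P,Q\in\mathcal P$ and $B=B(P,Q)$.*

*(a) $\lambda(Q)\ge e^{-2B}\lambda(P)$ and $\Lambda(Q)\le e^{2B}\Lambda(P)$.*

*(b) If $\Lambda(Q)<\infty$, then $D=0$, and almost everywhere $k_Q(x,\Omega)\le\Lambda(Q)$ and $L_Qh(x)=\int\delta h(x,y)\,k_Q(x,dy)$. Moreover,*
$$|S(u)-S(v)|\le B\max\{\Lambda(P),\Lambda(Q)\}\quad\text{almost everywhere}. \tag{5}$$

If $\Lambda$ vanishes somewhere, then (a) and (3) give $\Delta\equiv0$. We exclude this case from now on. By (A1), we may write $S(Q)$ for $S(v)$.

**Theorem 5.1 (Exponential inequality).** *Suppose that $\Lambda(P)<\infty$ and $\lambda(Q)>0$, and let*
$$R\ge\Big(1+\sqrt{1+B(P,Q)}\Big)\max\{\Lambda(P),\Lambda(Q)\}.$$
*Then*
$$\mathbb E_P\exp\Big(-\frac{S(Q)-S(P)}{2R}\Big)\le\exp\Big(-\frac{\rho(P,Q)^2}{2(1+R/\lambda(Q))}\Big). \tag{6}$$
*Whatever the value of $B(P,Q)$, (6) also holds with $R=2\Lambda(P)$ for MPF and with $R=1$ for conditional likelihoods.*

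Let $x_1,\dots,x_N$ be i.i.d. from $P$, and let $\hat{\mathcal L}_N(Q)=\frac1N\sum_iS(x_i;Q)$. Consider a model $\mathcal M\subset\mathcal P$ on which $\Lambda$ is bounded. We use a version of $S$ that satisfies the Lipschitz bound from (5), with constant $\sup_{\mathcal M}\Lambda$, at every $x$. It is obtained by extension from a countable dense subset of $\mathcal M$.

**Corollary 5.1.** *Suppose that $\mathcal M$ contains $P$, has diameter at most $B$ in the metric $B(\cdot,\cdot)$, and contains an $\varepsilon$-net of size $M$, where $\varepsilon\le1$. Suppose that $\lambda\ge\lambda_*>0$ and $\Lambda\le\Lambda_*$ on $\mathcal M$. With probability at least $1-\alpha$, every $\hat Q\in\mathcal M$ with $\hat{\mathcal L}_N(\hat Q)\le\hat{\mathcal L}_N(P)$ satisfies*
$$\rho(P,\hat Q)^2\le4\Big(1+\big(1+\sqrt{1+B}\big)\frac{\Lambda_*}{\lambda_*}\Big)\Big(\varepsilon+\frac{\log(M/\alpha)}N\Big).$$

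For an exponential family with $m$ parameters, one can take $\log M\le m\log(1+2B/\varepsilon)$, which gives the rate $m\log N/N$. The bound needs only a spectral gap, whereas the finite-sample bound of [7] uses a log-Sobolev inequality.

We next show that the factor $\Lambda/\lambda$ is necessary for every loss. Define
$$I(P,Q)=\sup_{\eta\ge0}\Big(-\log\mathbb E_Pe^{-\eta(S(Q)-S(P))}\Big).$$
By the Cramér–Chernoff theorem [20], the probability that $\hat{\mathcal L}_N(Q)\le\hat{\mathcal L}_N(P)$ is at most $e^{-NI(P,Q)}$, and this exponent is exact as $N\to\infty$. We define the *cost* and the *relaxation time* of the loss at $P$ by
$$K(P)=\sup_{Q:\ 0<B(P,Q)\le1/4}\frac{\rho(P,Q)^2}{I(P,Q)},\qquad\tau(P)=\frac{\Lambda(P)}{\lambda(P)}\in[1,\infty].$$
For the likelihood, $\rho^2/2\le I\le\mathrm{KL}(Q\|P)\le\frac94\rho^2$ on this range. Hence $K(P)$ is, up to universal constants, the largest factor by which the loss needs more samples than the likelihood to reject a nearby alternative with the same small error probability.

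**Theorem 5.2 (Cost of a convex loss).** *For every convex proper loss and every $P\in\mathcal P$,*
$$\frac{1+\tau(P)}2\le K(P)\le14\,\tau(P).$$

**Remark 5.1.** A loss with $D\ne0$ has $\Lambda=\infty$, so GSM has infinite cost for every non-zero weight. This is consistent with the asymptotic normality proved in [1], which concerns one fixed exponential family. The cost is a supremum over all smooth alternatives.

## 6 Applications

### 6.1 Convex Domains

For a loss with $\Lambda(P)<\infty$, define its *jump length* $\ell$ at $P$ by
$$\ell^2=\frac{1}{J_P(\Omega^2)}\iint\|x-y\|^2\,dJ_P.$$
MPF with neighbourhoods of radius $r$ has $\ell\le r$. Let $C_{\rm Poi}(P)$ be the least constant such that $\operatorname{Var}_Ph\le C_{\rm Poi}(P)\,\mathbb E_P\|\nabla h\|^2$ for all $h\in\mathcal H$.

**Corollary 6.1.** *Let $\Omega$ be convex and let $P\in\mathcal P$ be log-concave. Let $K_r(P)$ be the infimum of $K(P)$ over all convex proper losses with jump length at most $r$. Then*
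$$\frac12+\frac{\operatorname{Tr}\operatorname{Cov}_P}{r^2}\le K_r(P)\le28\Big(1+\frac{d\,C_{\rm Poi}(P)}{r^2}\Big).$$
*Energy discrepancy with noise variance $r^2/(2d)$ satisfies the upper bound.*

The proof of the Kannan–Lovász–Simonovits conjecture presented in [21] bounds $C_{\rm Poi}(P)$ by a universal constant when $P$ is isotropic and log-concave. With that result, $K_r(P)\asymp1+d/r^2$. Shrinking the neighbourhoods therefore has a cost of order $d/r^2$ that no other convex loss can avoid.

### 6.2 Sampling from the Loss

**Corollary 6.2.** *Let $\Omega=\{0,1\}^n$, suppose that $K(P)<\infty$, and scale the loss so that $\Lambda(P)=1$. From any $x_0$, one can sample from $P$ to total variation error $\varepsilon$ using*
$$n\Big\lceil K(P)\log\frac1{\varepsilon^2P(x_0)}\Big\rceil$$
*evaluations of directional derivatives $L_P\mathbf 1_A(x)$, where $A$ ranges over subcubes.*

Thus, if a convex loss has polynomial cost and these derivatives are tractable, one can also sample from the model and estimate the gradient of the likelihood.

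## 7 Conclusions

The first derivative of a convex proper loss determines its excess risk up to sharp bounds, and its worst-case sample cost up to universal constants. In this sense, designing such a loss is the same problem as designing a rapidly mixing reversible chain.

The cost we study is a worst case over alternatives. In a fixed parametric family it can be much smaller, and we do not determine the optimal barrier for a given family asked for in [1]. Losses that learn the normalising constant as a parameter, and losses that couple several observations, lie outside (A1)–(A3).

## References

[1] N. Shetty, S. Mahajan and C. S. Seelamantula. Generalised score matching on convex domains. arXiv:2609.11521, 2026.

[2] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 6, 2005.

[3] J. Sohl-Dickstein, P. Battaglino and M. R. DeWeese. Minimum probability flow learning. *ICML*, 2011.

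[4] J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 24, 1975.

[5] C. Ceylan and M. U. Gutmann. Conditional noise-contrastive estimation of unnormalised models. *ICML*, 2018.

[6] T. Schröder, Z. Ou, J. Lim, Y. Li, S. Vollmer and A. Duncan. Energy discrepancies: a score-independent loss for energy-based models. *NeurIPS*, 2023.

[7] F. Koehler, A. Heckett and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.

[8] Y. Qin and A. Risteski. Fit like you sample: sample-efficient generalized score matching from fast mixing diffusions. *COLT*, 2024.

[9] M. Nagai and K. Yano. A unified approach for estimation of unnormalized models via Stein operators. arXiv:2610.29510, 2026.

[10] D. Smedira, A. Jayakumar, S. Misra, M. Vuffray and A. Y. Lokhov. Finite sample bounds for learning with score matching. arXiv:2605.14168, 2026.

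[11] M. D. Reid and R. C. Williamson. Composite binary losses. *JMLR*, 11, 2010.

[12] M. D. Reid, R. C. Williamson and P. Sun. The convexity and design of composite multiclass losses. *ICML*, 2012.

[13] P. Courrège. Sur la forme intégro-différentielle des opérateurs de $C_k^\infty$ dans $C$ satisfaisant au principe du maximum. *Séminaire Brelot–Choquet–Deny*, 10, 1965–66.

[14] D. Bakry, T. Coulhon, M. Ledoux and L. Saloff-Coste. Sobolev inequalities in disguise. *Indiana Univ. Math. J.*, 44, 1995.

[15] F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 4, 2010.

[16] W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 23, 1995.

[17] T. Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 34, 2006.

[18] T. van Erven, P. Grünwald, N. Mehta, M. Reid and R. Williamson. Fast rates in statistical and online learning. *JMLR*, 16, 2015.

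[19] G. Zanella. Informed proposals for local MCMC in discrete spaces. *JASA*, 115, 2020.

[20] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 23, 1952.

[21] P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.

[22] Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

[23] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

# Appendix

## A Supporting Lemmas

We write $L_v$ for $L_{P_v}$.

**Lemma A.1.** *On every finite-dimensional affine subspace of $\mathcal H$, the map $S$ is Fréchet differentiable into $L^1(\mu)$. Its derivative satisfies $L_v1=0$ and*
$$S(v+h)-S(v)\ge L_vh,\qquad\int L_vh\,dP_v=0,\qquad\int g\,L_vh\,dP_v=\int h\,L_vg\,dP_v.$$

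*Proof.* By (A3), the quotient $\zeta_t=(S(v+th)-S(v))/t$ is non-decreasing in $t\neq0$. As $t\downarrow0$, it therefore converges in $L^1$ to a limit $L^+h\le\zeta_1$, which is sublinear in $h$. For $t>0$, (A2) gives
$$\int e^v\zeta_t\,d\mu\ge0\ge\int e^{v+th}\zeta_t\,d\mu.$$
Hence $\int e^vL^+h\,d\mu=0$. The non-negative function $L^+h+L^+(-h)$ thus has integral zero and vanishes. So $L_v=L^+$ is linear, and $L_v1=0$ by (A1).

The remainder $\varrho(h)=S(v+h)-S(v)-L_vh$ is convex and non-negative. Therefore
$$0\le\varrho\Big(\sum_{i=1}^m\theta_ih_i\Big)\le\frac1m\sum_{i=1}^m\varrho(m\theta_ih_i).$$
The right side is $o(\|\theta\|)$ in $L^1$, which proves Fréchet differentiability.

The derivative of $\Phi(v)=\int e^vS(v)\,d\mu$ in direction $g$ is $\int e^vgS(v)\,d\mu$, since $\int e^vL_vg\,d\mu=0$. This is again differentiable. Its derivative in direction $h$ is $\int e^v(ghS(v)+gL_vh)\,d\mu$. Symmetry of the second Fréchet derivative of $\Phi$ gives the last identity. ∎

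Fix $Q=P_v$. For $g\in\mathcal H$ positive on $\overline\Omega$, define
$$T(g)=S(v+\log g)-S(v),\qquad G(g)=-\int g\,T(g)\,dQ.$$
If $g=c\,dP/dQ$, then $G(g)=c\,\Delta(P,Q)\ge0$. In particular, $G$ vanishes on constants. The next lemma is the source of both bounds in Theorem 4.1.

**Lemma A.2.** *For positive $g,\tilde g\in\mathcal H$,*
$$G(g)-G(\tilde g)\le-\int(g-\tilde g)\,T(g)\,dQ. \tag{7}$$
*If moreover $\tilde g\le g$, then*
$$G(g)-G(\tilde g)\le\mathcal E_Q(g-\tilde g,\log g). \tag{8}$$

*Proof.* By (A2), $\int\tilde g\,T(g)\,dQ\ge\int\tilde g\,T(\tilde g)\,dQ=-G(\tilde g)$, which is (7). By Lemma A.1, $T(g)\ge L_Q\log g$. Multiplying by $g-\tilde g\ge0$ and substituting in (7) gives (8). ∎

**Lemma A.3.** *For $a\ge b>0$, put $\omega=\log(a/b)$ and $\sigma=(\sqrt a-\sqrt b)^2$. Then*
$$\max(1,2-\omega)\,\sigma\le\kappa_-,\qquad\kappa_+\le(2+\omega)\sigma,\qquad\kappa_-+\kappa_+=(a-b)\omega.$$

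*Proof.* The identity is immediate. Let $s=\sqrt{a/b}$. The bound $\kappa_-\ge\sigma$ is equivalent to $\log s\le s-1$.

The bound on $\kappa_+$ is equivalent to $2(2s-1)\log s\le(s-1)(3s-1)$. This follows from $2\log s\le s-1/s$ and $(s+1)(2s-1)\le s(3s-1)$.

Finally, the Cauchy–Schwarz inequality for $\int_b^az^{-1/2}dz$ gives $(a-b)\omega\ge4\sigma$. Hence $\kappa_-\ge4\sigma-\kappa_+\ge(2-\omega)\sigma$. ∎

## B Proof of Proposition 4.1

Write $L=L_Q$. For $h\in\mathcal H$ and $t>0$, Lemma A.1 gives
$$t\int e^{th}Lh\,dQ\le\int e^{th}\,T(e^{th})\,dQ=-G(e^{th})\le0. \tag{9}$$

**Finite sets.** Letting $t\to\infty$ shows that $Lh(x)\le0$ if $x$ is the unique maximiser of $h$. By continuity, this holds at every maximiser. Taking $h=-\mathbf 1_y$ gives $k(x,y):=L\mathbf 1_y(x)\ge0$ for $x\ne y$. Since $L1=0$ and $L$ is symmetric, (1) follows.

**The maximum principle on open sets.** For $x\in\Omega$, let $V_x$ be the space of $h\in\mathcal H$ for which $x$ is a Lebesgue point of $Lh$. Let $l_x(h)$ be the Lebesgue value, which is linear in $h$. Almost every $x$ is such that $V_x$ contains all polynomials. Fix such an $x$.

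Suppose that $h\in V_x$ attains its maximum at $x$, and put $\tilde h(y)=h(y)-h(x)-\varepsilon\|y-x\|^2$. Since $\nabla h(x)=0$,
$$-C\|y-x\|^2\le\tilde h(y)\le-\varepsilon\|y-x\|^2.$$
The left inequality gives $\int e^{t\tilde h}dQ\ge ct^{-d/2}$ for large $t$.

Let $m(s)$ be the $Q$-integral of $|L\tilde h-l_x(\tilde h)|$ over the ball of radius $s$ about $x$. Then $m(s)/s^d$ is bounded and tends to zero with $s$. Therefore
$$\int e^{t\tilde h}\,|L\tilde h-l_x(\tilde h)|\,dQ\le\int_0^\infty2t\varepsilon s\,e^{-t\varepsilon s^2}m(s)\,ds=o(t^{-d/2}).$$
Now (9) gives $l_x(\tilde h)\le0$. Letting $\varepsilon\to0$ gives $l_x(h)\le0$.

**The representation.** Let $Y_x$ be the closure of $\{(y,(y-x)/\|y-x\|):y\in\overline\Omega\setminus\{x\}\}$ in $\overline\Omega\times\mathbb S^{d-1}$. For $h\in V_x$, put
$$h^\circ(y)=h(y)-h(x)-\nabla h(x)^\top(y-x).$$
The function $h^\circ(y)/\|y-x\|^2$ extends continuously to $Y_x$, with value $\frac12e^\top H_h(x)e$ at $(x,e)$. By the maximum principle, sending this function to $l_x(h^\circ)$ defines a positive linear functional on a subspace of $C(Y_x)$ that contains the constants. By the Hahn–Banach and Riesz theorems, it is represented by a finite positive measure $\nu_x$.

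Set $D_Q(x)=\frac12\int_{\{y=x\}}ee^\top d\nu_x$. Let $k(x,dy)$ be $\|y-x\|^{-2}$ times the $y$-marginal of $\nu_x$ on $\{y\ne x\}$, and let $b_i(x)=l_x(y_i)$. Then, for $h\in V_x$,
$$l_x(h)=\operatorname{Tr}\big(D_Q(x)H_h(x)\big)+b(x)^\top\nabla h(x)+\int h^\circ(y)\,k(x,dy). \tag{10}$$
For each $h\in\mathcal H$, this expression equals $Lh(x)$ almost everywhere.

For a polynomial $\varphi$, the integral $\int\varphi(y)\,d\nu_x=l_x(\|\cdot-x\|^2\varphi)$ is a finite combination of functions $L(y^\beta)(x)$, with polynomial coefficients in $x$. Hence $k$ is a measurable kernel and the mass of $\nu_x$ is integrable. Applying (10) to quadratic monomials shows that $D_Q$ is measurable.

By Lemma A.1,
$$2\mathcal E_Q(g,h)=\int\big(L(gh)-gLh-hLg\big)\,dQ.$$
Substituting (10) gives (1). If $g$ and $h$ have disjoint supports, then $\int gLh\,dQ=\iint g(x)h(y)\,dJ_Q$. The symmetry of $L$ therefore makes $J_Q$ symmetric. In particular, $J_Q$ is carried by $\Omega\times\Omega$. ∎

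## C Proof of Theorem 4.1

Let $m=\min f>0$ and $M=\max f$. We integrate (8) along two increasing paths. A smoothed version of $\min(f,s)$ runs from a constant to $f$ and gives the upper bound. A smoothed version of $\max(f,s)$ runs from $f$ to a constant and gives the lower bound.

**Integration along a path.** For a bounded Borel function $W$ on $[m,M]^2$, define
$$\langle W\rangle=\int W(f,f)\,\|\nabla f\|_{D_Q}^2dQ+\frac12\iint\Big(\int_{f(x)}^{f(y)}\!\!\int_{f(x)}^{f(y)}W(z,w)\,dz\,dw\Big)dJ_Q.$$
By (1), $\mathcal E_Q(\varphi(f),\psi(f))=\langle\varphi'\otimes\psi'\rangle$ for smooth $\varphi,\psi$. Since $\langle1\rangle=\mathcal E_Q(f)<\infty$, the functional $\langle\cdot\rangle$ is continuous under bounded pointwise convergence.

Let $F(s,a)$ be smooth, and suppose that it is positive and non-decreasing in $s$ on $[s_0,s_1]\times[m,M]$. Apply (8) to the functions $F(s,f)$ at consecutive points of a partition of $[s_0,s_1]$, and add the results. As the mesh tends to zero, the resulting kernels converge uniformly, and we obtain
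$$G(F(s_1,f))-G(F(s_0,f))\le\langle W_F\rangle,\qquad W_F(z,w)=\int_{s_0}^{s_1}\partial_s\partial_aF(s,z)\,\frac{\partial_aF(s,w)}{F(s,w)}\,ds. \tag{11}$$

Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\varepsilon,\infty)$. Take $s_0=m$ and $s_1=M+\varepsilon$.

**The upper bound.** Let $F(s,a)=m+\int_m^a\chi(s-z)\,dz$. Then $F(s_0,f)=m$ and $F(s_1,f)=f$, so the left side of (11) is $\Delta(P,Q)$. The kernel is
$$W_F(z,w)=\int\chi'(s-z)\,\frac{\chi(s-w)}{F(s,w)}\,ds\in[0,1/m].$$
Where $\chi(s-w)>0$, we have $w-\varepsilon\le F(s,w)\le w$. Also $\int\chi'=1$ and $\int\chi'\chi=\frac12$. Hence, as $\varepsilon\to0$,
$$W_F(z,w)\to\frac{\mathbf 1_{z>w}+\frac12\mathbf 1_{z=w}}{w}.$$
The diagonal contributes $\frac12\int\|\nabla f\|^2_{D_Q}f^{-1}dQ=\mathcal F_{D_Q}(P,Q)$. For $a\ge b$, the integral of the limit over $[b,a]^2$ is
$$\int_b^a\frac{a-w}w\,dw=\kappa_+(a,b).$$
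This proves the upper bound in (2), with $D_Q$ in place of $D$.

**The lower bound.** Let $F(s,a)=a+\int_a^M\chi(s-z)\,dz$. Then $F(s_0,f)=f$ and $F(s_1,f)=M$, so the left side of (11) is $-\Delta(P,Q)$. Now
$$-W_F(z,w)=\int\chi'(s-z)\,\frac{1-\chi(s-w)}{F(s,w)}\,ds\in[0,1/m].$$
Where $\chi(s-w)<1$, we have $w\le F(s,w)\le w+\varepsilon$. Hence
$$-W_F(z,w)\to\frac{\mathbf 1_{z<w}+\frac12\mathbf 1_{z=w}}{w}.$$
The diagonal again contributes $\mathcal F_{D_Q}(P,Q)$. The integral over $[b,a]^2$ is
$$\int_b^a\frac{w-b}w\,dw=\kappa_-(a,b).$$
This proves the lower bound.

**The weight does not depend on the model.** By homogeneity, the two bounds apply to $G(g)$ for every positive $g\in\mathcal H$. Fix $\xi\ne0$ and $\varphi\in\mathcal H$ with $|\varphi|\le\frac12$. Put $w_n=1+\varphi\sin(n\xi^\top x)$ and $g_n=w_n^2\,d\mu/dQ$, so that
$$G(g_n)=\int w_n^2\,\big(S(v)-S(2\log w_n)\big)\,d\mu. \tag{12}$$
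The Fisher term for $g_n$ is $2\int\|\nabla w_n-\frac12w_n\nabla v\|^2_{D_Q}d\mu$. The jump terms are at most $C\iint\min(1,n^2\|x-y\|^2)\,dJ_Q$, which is $o(n^2)$ by dominated convergence. By the Riemann–Lebesgue lemma,
$$n^{-2}G(g_n)\to\int\varphi^2\,\xi^\top D_Q\xi\,d\mu.$$
Replacing $v$ by another element of $\mathcal H$ changes (12) by a quantity bounded in $n$. The limit is therefore independent of $Q$. Since $\varphi$ and $\xi$ are arbitrary, so is $D_Q$, up to null sets. ∎

## D Proof of Proposition 4.2

Each $\gamma$ is convex and satisfies $\gamma'(0)=1$ and $\gamma'(s)=e^s\gamma'(-s)$. Hence (A1) and (A3) hold, and $L_Qh=\int\delta h\,k(x,dy)$.

Write $a=f(x)$, $b=f(y)$ and $s=\delta h(x,y)$. By the symmetry of $J$,
$$\mathbb E_PS_\gamma(v+h)=\frac12\iint\big(a\gamma(s)+b\gamma(-s)\big)\,dJ.$$
The integrand has $s$-derivative $\gamma'(-s)(ae^s-b)$, so it is minimised at $s=\log(b/a)$. This proves (A2) and gives
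$$\Delta(P,Q)=-\frac12\iint\Big(a\,\gamma\big(\log\tfrac ba\big)+b\,\gamma\big(\log\tfrac ab\big)\Big)\,dJ.$$
For $a\ge b$, the expression in parentheses equals, in the three cases,
$$b-a+b\log\tfrac ab,\qquad-2(\sqrt a-\sqrt b)^2,\qquad a\log\tfrac ba+a-b.$$
The first is $-\kappa_-(a,b)$ and the third is $-\kappa_+(a,b)$. ∎

## E Proofs of Corollaries 4.1 and 4.2

*Proof of Corollary 4.1.* We have
$$\mathcal F_D(P,Q)=2\int\|\nabla\sqrt f\|_D^2\,dQ=\frac12\int\nabla f^\top D\nabla\log f\,dQ.$$
Thus (3) follows from Theorem 4.1 and Lemma A.3. The statement on KL and the lower bound in (4) follow from (3).

For $P=P_{v+th}$, we have $\omega=O(t)$. Hence (1) and (3) give
$$\Delta(P_{v+th},P_v)=\tfrac{t^2}2\,\mathcal E_{P_v}(h)+o(t^2),\qquad\rho(P_{v+th},P_v)^2=\tfrac{t^2}4\operatorname{Var}_{P_v}h+o(t^2). \tag{13}$$
This proves the upper bound in (4). ∎

*Proof of Corollary 4.2.* Define $G_n$ and $T_n$ at $v=0$. For fixed positive $g\in\mathcal H$, (3) gives $G_n(g)=(2+O(r_n))\,\mathcal E_n(\sqrt g)$. By Taylor's theorem,
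$$\mathcal E_n(\sqrt g)=\int(\nabla\sqrt g)^\top A_n(dx)\,\nabla\sqrt g+O(r_n)\operatorname{Tr}A_n(\overline\Omega).$$
Hence $G_n(g)\to\frac12\int\|\nabla g\|_D^2\,g^{-1}d\mu$.

Let $p,q$ be the $\mu$-densities of $P,Q$. Put $\varphi_n(t)=G_n(q+t(p-q))$ on a neighbourhood of $[0,1]$, and let $\varphi$ be its smooth limit. With $c_n=-\int(p-q)T_n(q)\,d\mu$, the definitions and (7) give
$$\Delta_n(P,Q)=\varphi_n(1)-\varphi_n(0)-c_n,\qquad\varphi_n(t)\ge\varphi_n(0)+tc_n.$$
Using the inequality at small $t$ of both signs shows that $c_n\to\varphi'(0)$. Direct differentiation gives $\varphi(1)-\varphi(0)-\varphi'(0)=\mathcal F_D(P,Q)$. ∎

## F Proof of Proposition 5.1

**(a)** Write $P=P_u$ and $Q=P_{u+g}$, with $\|g\|_\infty=B/2$. Let $\mu_s=e^{u+sg}\mu$ and $L_s=L_{u+sg}$ for $s\in[0,1]$. Define the unnormalised form $\mathcal E_s(\varphi,\psi)=-\int\varphi L_s\psi\,d\mu_s$. Fix $h$ and put $e(s)=\mathcal E_s(h,h)$.

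For $0<t\le1$, define
$$Z_\pm=S(u+sg\pm th)-S(u+sg),\qquad U_t(s)=-\int\big(e^{th}Z_++e^{-th}Z_-\big)\,d\mu_s\ge0.$$
By (13), $U_t(s)/t^2\to e(s)$. Write $e^{th}Z_++e^{-th}Z_-=X+Y$, where
$$X=\cosh(th)(Z_++Z_-),\qquad Y=\sinh(th)(Z_+-Z_-).$$
By (A3), $X\ge0$. By Lemma A.1, $Y/t^2\to2hL_sh$ in $L^1$. Therefore
$$t^{-2}\int X\,d\mu_s=-t^{-2}\Big(U_t(s)+\int Y\,d\mu_s\Big)\to e(s).$$
Differentiating in $s$ and using the mean-zero identity of Lemma A.1, we get
$$U_t'(s)=-\int gX\,d\mu_s-\int gY\,d\mu_s+2\int(\cosh(th)-1)\,L_sg\,d\mu_s.$$
Consequently,
$$\limsup_{t\to0}\frac{|U_t'(s)|}{t^2}\le\|g\|_\infty e(s)+\big|2\mathcal E_s(gh,h)-\mathcal E_s(h^2,g)\big|.$$
By (1), the expression inside the absolute value is $2\mathcal E_s(h,h)$ with its diffusion integrand multiplied by $g(x)$ and its jump integrand multiplied by $\frac12(g(x)+g(y))$. The right side is thus at most $3\|g\|_\infty e(s)$.

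The quotient $U_t'(s)/t^2$ is bounded uniformly in $s$ and $t$. Indeed, convexity places $Z_\pm/t$ and $L_sg$ between unit-step differences of $S$, which are bounded in $L^1$ by continuity. Moreover, $0\le\int X\,d\mu_s\le\int|Y|\,d\mu_s$.

Integrating in $s$ and applying Fatou's lemma, we find that $e$ is Lipschitz and
$$|e(s_2)-e(s_1)|\le\frac{3B}2\int_{s_1}^{s_2}e(s)\,ds.$$
Grönwall's inequality gives $e^{-3B/2}e(0)\le e(1)\le e^{3B/2}e(0)$. The unnormalised variance $\inf_c\int(h-c)^2d\mu_s$ changes by a factor between $e^{-B/2}$ and $e^{B/2}$. Taking quotients proves (a).

**(b)** On a finite set, test the definition of $\Lambda(Q)$ on $h=\mathbf 1_x$ to get $k_Q(x,\Omega)\le\Lambda(Q)$. On an open set, test it on $\varphi\cos(\xi^\top x)$ and $\varphi\sin(\xi^\top x)$, and add the results:
$$\int\varphi^2\|\xi\|_D^2\,dQ+\frac12\iint\Big(\varphi(x)^2+\varphi(y)^2-2\varphi(x)\varphi(y)\cos\big(\xi^\top(y-x)\big)\Big)dJ_Q\le\Lambda(Q)\int\varphi^2dQ.$$
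Average over $\xi\sim\mathcal N(0,s^2\mathbb I)$ and let $s\to\infty$. Fatou's lemma gives $D=0$ and
$$\int\varphi^2k_Q(\cdot,\Omega)\,dQ\le\Lambda(Q)\int\varphi^2dQ\qquad\text{for all }\varphi\in\mathcal H.$$
Hence $k_Q(\cdot,\Omega)\le\Lambda(Q)$ almost everywhere. The formula for $L_Q$ then follows from (1) and the symmetry of $J_Q$.

By (a), the same statements hold at $P$. Convexity gives $L_Pg\le S(Q)-S(P)\le L_Qg$, which implies (5). ∎

## G Proofs of Theorem 5.1 and Corollary 5.1

*Proof of Theorem 5.1.* Put $Z=S(Q)-S(P)$, $\eta=1/(2R)$, $B=B(P,Q)$ and $\Lambda_0=\max\{\Lambda(P),\Lambda(Q)\}$. By (5), $|Z|\le\Lambda_0B$. By mollification, choose $g_n\in\mathcal H$ with $|g_n|\le\eta\Lambda_0B$ and $g_n\to-\eta Z$ almost everywhere. Let $P_n\propto e^{g_n}P$. By dominated convergence,
$$-\eta\,\mathbb E_{P_n}Z-\mathrm{KL}(P_n\|P)\to\log\mathbb E_Pe^{-\eta Z}. \tag{14}$$

Since $\operatorname{osc}g_n\le\Lambda_0B/R$, the upper bound in (3) and the choice of $R$ give
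$$\Delta(P_n,P)\le\Big(2+\frac{\Lambda_0B}R\Big)\Lambda_0\,\rho(P_n,P)^2\le R\,\mathrm{KL}(P_n\|P). \tag{15}$$
The lower bound in (4) gives $\Delta(P_n,Q)\ge\lambda(Q)\rho(P_n,Q)^2$. Since $\mathbb E_{P_n}Z=\Delta(P_n,Q)-\Delta(P_n,P)$, the left side of (14) is at most
$$-\frac12\Big(\rho(P_n,P)^2+\frac{\lambda(Q)}R\,\rho(P_n,Q)^2\Big)\le-\frac{\rho(P,Q)^2}{2(1+R/\lambda(Q))}.$$
The last step uses the triangle and Cauchy–Schwarz inequalities. This proves (6).

The value of $R$ was used only to obtain $\Delta(P_n,P)\le R\,\mathrm{KL}(P_n\|P)$ in (15). For MPF, this holds with $R=2\Lambda(P)$, because $\Delta(P_n,P)=2\mathcal E_P(\sqrt{dP_n/dP})$. For a conditional likelihood, it holds with $R=1$ by the chain rule. ∎

*Proof of Corollary 5.1.* Let $R=(1+\sqrt{1+B})\Lambda_*\ge2\Lambda_*$. Apply (6), Markov's inequality and a union bound. With probability at least $1-\alpha$, every point $Q$ of the net satisfies
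$$\frac{\rho(P,Q)^2}{2(1+R/\lambda_*)}\le\frac{\hat{\mathcal L}_N(Q)-\hat{\mathcal L}_N(P)}{2R}+\frac{\log(M/\alpha)}N.$$
Choose $Q$ with $B(Q,\hat Q)\le\varepsilon$. By (5), the first term on the right is at most $\varepsilon/4$. By Hoeffding's lemma, $\rho(Q,\hat Q)^2\le\mathrm{KL}(Q\|\hat Q)\le\varepsilon^2/8$. The claim follows from $\rho(P,\hat Q)^2\le2\rho(P,Q)^2+2\rho(Q,\hat Q)^2$. ∎

## H Proof of Theorem 5.2

**The upper bound.** We may assume that $\tau(P)<\infty$. Let $B(P,Q)\le\frac14$. By Proposition 5.1(a), Theorem 5.1 applies with
$$\frac R{\lambda(Q)}\le\Big(1+\sqrt{5/4}\Big)e\,\tau(P)\le6\tau(P).$$
Hence $\rho(P,Q)^2/I(P,Q)\le2+12\tau(P)\le14\tau(P)$.

**The lower bound.** We add a rapidly relaxing perturbation to a slowly relaxing one. The first creates noise in the loss, and the second creates distance from $P$.

Let $P=P_v$, $\lambda'>\lambda(P)$ and $0<\Lambda'<\Lambda(P)$. Choose $g,h\in\mathcal H$ such that
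$$\operatorname{Var}_Pg=1/\Lambda',\qquad\operatorname{Var}_Ph=1/\lambda',\qquad\mathcal E_P(h)<1<\mathcal E_P(g).$$
Changing the sign of $h$ if necessary, assume that $\operatorname{Cov}_P(g,h)\ge0$. Put $Q_t=P_{v+t(g+h)}$, $\tilde P_t=P_{v+tg}$ and $Z_t=S(Q_t)-S(P)$. By Lemma A.1 and (13),
$$\begin{aligned}\mathbb E_{\tilde P_t}Z_t&=-\Delta(Q_t,P)+\int Z_t\,d(\tilde P_t-Q_t)\\&=-\tfrac{t^2}2\,\mathcal E_P(g+h)+t^2\mathcal E_P(h,g+h)+o(t^2)\\&=\tfrac{t^2}2\big(\mathcal E_P(h)-\mathcal E_P(g)\big)+o(t^2).\end{aligned}$$
This is negative for small $t\ne0$. For every $\eta\ge0$, Jensen's inequality then gives
$$-\log\mathbb E_Pe^{-\eta Z_t}\le\eta\,\mathbb E_{\tilde P_t}Z_t+\mathrm{KL}(\tilde P_t\|P)\le\mathrm{KL}(\tilde P_t\|P).$$
Hence $I(P,Q_t)\le t^2/(2\Lambda')+o(t^2)$. On the other hand, (13) gives
$$\rho(P,Q_t)^2\ge\frac{t^2}4\Big(\frac1{\lambda'}+\frac1{\Lambda'}\Big)+o(t^2).$$
Since $B(P,Q_t)\to0$, we obtain $K(P)\ge\frac12(1+\Lambda'/\lambda')$. Now let $\lambda'\downarrow\lambda(P)$ and $\Lambda'\uparrow\Lambda(P)$. ∎

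## I Proofs of Corollaries 6.1 and 6.2

*Proof of Corollary 6.1.* Test $\lambda(P)$ on the coordinate functions. By Proposition 5.1(b),
$$\lambda(P)\operatorname{Tr}\operatorname{Cov}_P\le\sum_i\mathcal E_P(x_i)=\tfrac12\ell^2J_P(\Omega^2)\le\tfrac12r^2\Lambda(P).$$
The lower bound follows from Theorem 5.2.

For the upper bound, put $\eta=r^2/(2d)$ and consider
$$S(x;u)=-u(x)+\mathbb E_{y\sim\mathcal N(x,\eta\mathbb I)}\log\int e^{u(z)-\|z-y\|^2/(2\eta)}\,\mu(dz).$$
This loss is convex. It is proper because, up to a function of $x$, it is a conditional likelihood. Let $X\sim P$ and $Y\mid X\sim\mathcal N(X,\eta\mathbb I)$. Differentiating $S$ shows that $J_P$ is the law of two conditionally independent copies of $X$ given $Y$. Hence
$$\mathcal E_P(h)=\mathbb E\operatorname{Var}(h(X)\mid Y),\qquad\Lambda(P)\le1,\qquad\ell^2\le2\,\mathbb E\|X-Y\|^2=r^2.$$

The associated chain is the proximal sampler, for which gap estimates of the following kind are known [22]. Let $m(y)=\mathbb E[h(X)\mid Y=y]$. Then $\nabla m(y)=\eta^{-1}\operatorname{Cov}(h(X),X\mid Y=y)$. The conditional law of $X$ is $\eta^{-1}$-strongly log-concave, so its covariance is at most $\eta\mathbb I$ by the Brascamp–Lieb inequality [23]. Thus
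$$\|\nabla m(y)\|^2\le\eta^{-1}\operatorname{Var}(h(X)\mid Y=y).$$
By tensorisation, the Poincaré constant of $Y$ is at most $C_{\rm Poi}(P)+\eta$. Therefore
$$\operatorname{Var}_Ph=\mathcal E_P(h)+\operatorname{Var}m(Y)\le\Big(2+\frac{C_{\rm Poi}(P)}\eta\Big)\mathcal E_P(h).$$
So $\tau(P)\le2+2d\,C_{\rm Poi}(P)/r^2$, and Theorem 5.2 completes the proof. ∎

*Proof of Corollary 6.2.* By Proposition 5.1(b), $\Pi=\mathrm{Id}+L_P$ is a Markov kernel. It is reversible with respect to $P$ and has spectrum in $[0,1]$. By Theorem 5.2, its gap is $\lambda(P)\ge1/(2K(P))$. After $m$ steps from $x_0$, its total variation distance from $P$ is therefore at most
$$P(x_0)^{-1/2}\,e^{-m/(2K(P))}.$$
This is at most $\varepsilon$ once $m\ge K(P)\log\big(1/(\varepsilon^2P(x_0))\big)$.

Finally, $\Pi(x,A)=\mathbf 1_A(x)+L_P\mathbf 1_A(x)$. A step can thus be drawn one coordinate at a time, with one evaluation on a subcube for each of the $n$ coordinates. ∎
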